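\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\stmt}[2]{\par\smallskip\noindent{\bf #1.} {\it #2}\par\smallskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$\par\smallskip}

\begin{document}

\title{A planted locked constraint satisfaction problem at least as hard as noisy XOR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the locked occupation problem 3-or-6-in-9 SAT on random graphs whose variables have degree $5$, $6$ or a large constant $D$, in specified proportions. We prove that finding any solution of a planted instance is at least as hard as approximately recovering the secret of noisy 3-XOR from a linear number of equations. If noisy 3-XOR is hard, planting in this ensemble is therefore a one-way function, although the constraints carry no noise and all degrees are bounded. Without any assumption, we show that the planted instances have exponentially many isolated solutions, and that the unplanted instances can be unsatisfiable while their annealed entropy is positive.
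\end{abstract}

\maketitle

A hard constraint satisfaction problem (CSP) becomes useful in cryptography when an instance can be generated together with a solution. The simplest method is planting: one draws an assignment, and then random constraints that it satisfies. If no efficient algorithm can find a solution afterwards, the result is a one-way function~\cite{Gol}.

Zdeborov\'a and M\'ezard introduced the locked occupation problems (LOPs), whose solutions become isolated points as the connectivity grows~\cite{ZM,ZM2}. They observed that the best heuristics then fail, and asked whether planted LOPs could serve as one-way functions. Zdeborov\'a and Krzakala located a conjecturally hard region of the planted ensemble with the cavity method~\cite{ZK}. Some satisfiability thresholds of regular LOPs have since been proved~\cite{Moore,PP}. Lower bounds are also known for planted CSPs~\cite{FPV} and for isolated solutions of the perceptron~\cite{GHLS}, but these concern restricted classes of algorithms.

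To cover all algorithms one needs a reduction from an established hard problem. For sparse random structures the standard one is noisy XOR, also called sparse learning parity with noise~\cite{Feige,Ale,BSV}. Planted CSPs can be reduced to noisy XOR, and this yields algorithms for them~\cite{GHKM,BHLM}. Hardness requires the opposite direction, and here there is an obstacle. The secret violates a constant fraction of the noisy equations, the reduction does not know which, and a planted solution must satisfy every constraint. This obstacle has been overcome for specially engineered instances, both in cryptography~\cite{AIK} and in the worst case~\cite{BV}. We know of no such reduction to a noiseless CSP planted in the usual way on a random graph of bounded degree.

In this letter we give one, for an explicit LOP. This answers the question of~\cite{ZM} for one family of degree distributions, assuming that noisy 3-XOR is hard. The idea is to turn the noise into entropy. The secret is carried by a few variables of large degree. A constraint containing four of them has eleven satisfying completions if their parity is odd, and ten if it is even. A wrong equation thus violates nothing, and only lowers the expected number of solutions. We tune the density so that the remaining variables can be completed only when the large-degree variables are correlated with the secret. The same mechanism shows that the annealed formula for the satisfiability threshold of symmetric LOPs does not extend to all bounded degree distributions.

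\paragraph{Definition --} Variables take the values $\pm1$. A constraint of 3-or-6-in-9 SAT has nine {\it slots}, and is satisfied if their values add up to $\pm3$. In the notation of~\cite{ZM} this is $A=0001001000$. It is locked, since changing one slot of a satisfied constraint violates it, and it is NP-complete~\cite{Sch}. A fraction $p=168/512=21/64$ of the sign patterns satisfy it.

There are $M$ constraints and $N$ variables. Of these, $n$ are {\it hubs} of degree $D$, and the others are {\it light}, of degree $5$ or $6$. A variable of degree $l$ has $l$ {\it stubs}, and an instance $G$ is a bijection between the $9M$ stubs and the $9M$ slots. Put
\begin{equation}
\phi=\frac{nD}{9M},\qquad S=N\log2+M\log p .
\end{equation}
Thus $\phi$ is the fraction of slots holding hubs. The ratio $S/N$ is the annealed entropy formula of~\cite{ZM}, which is also the entropy of the uniform fixed point of belief propagation. We call the sizes {\it admissible} if
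\begin{equation}
1000\le D\phi^3\le2000,\qquad |S|\le n. \label{adm}
\end{equation}
As $D\to\infty$, admissibility forces $\phi\to0$. The mean degree tends to $9\log2/\log(64/21)\simeq5.598$, where the annealed entropy vanishes, and each light degree occurs more than $0.6M$ times. For large $D$, admissible sizes exist for every large $n$. Indeed, take $M=\lfloor nD^{4/3}/90\rfloor$. Trading five variables of degree $6$ for six of degree $5$ raises $S$ by $\log2$, so $S$ can be placed anywhere in $[-n,n]$ to this precision.

The {\it random ensemble} $U$ is the uniform law of $G$. The {\it planted ensemble} $P$ is the uniform law on pairs $(x,G)$ such that $x$ solves $G$. It can be sampled in polynomial time, with negligible rounding error. One first draws the number of $+1$ variables of each degree, whose weights are explicit products of factorials. One then draws $x$, satisfying signs for the slots, and a uniform sign-preserving bijection. A variable may occupy several slots of a constraint, and is then counted with multiplicity. As usual for bounded degrees, this is avoided with probability bounded away from zero, so our theorems also hold with such instances excluded.

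In {\it noisy 3-XOR} the secret $s\in\{\pm1\}^n$ is uniform. An equation consists of independent uniform indices $i,j,k$ and a sign $b$, equal to $s_is_js_k$ with probability $2/3$. Equations are independent given $s$.

Fix $D\ge D_0$, where $D_0$ is a sufficiently large absolute constant. In the following statements the sizes are admissible, $N$ is large, and $c>0$ depends only on $D$. Theorem~2 is the main result.

\stmt{Theorem 1}{(a) With probability $1-o(1)$, a planted instance has at least $e^{10n}$ solutions, and any two of them differ in at least $cN$ variables. (b) The expected number of solutions of a random instance is $e^{S+O(\log N)}$. Nevertheless, even when $S>0$, the instance is unsatisfiable with probability at least $1-e^{-cN}$.}

\stmt{Theorem 2}{Suppose that an algorithm finds some solution of a planted instance with probability $\epsilon\ge e^{-cN}$. Then a randomized polynomial-time reduction, given $10^6n$ noisy 3-XOR equations and one call to the algorithm, outputs $\hat s\in\{\pm1\}^n$ such that $|\langle\hat s,s\rangle|\ge n/2$ with probability at least $\epsilon^4/N^{O(1)}$.}

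\stmt{Corollary}{Assume that every randomized polynomial-time algorithm recovers $s$ from $O(n\log n)$ noisy 3-XOR equations with probability $n^{-\omega(1)}$. Then every such algorithm solves the planted instances with probability $N^{-\omega(1)}$. In particular, $(x,G)\mapsto G$ is one-way under $P$.}

The corollary follows by a standard majority vote, as in~\cite{BQ}. In a fresh equation with first index $i$, the sign $b\hat s_j\hat s_k$ has mean $s_i\langle\hat s,s\rangle^2/(3n^2)$, so $O(n\log n)$ further equations determine $s$. Since $N$ is proportional to $n$, Theorem~2 also transfers exponential hardness.

\paragraph{Counting --} Throughout, $C$ denotes positive absolute constants and $\poly$ denotes a factor $N^C$. We write $\eta$ for quantities that tend to zero as $D\to\infty$. An event is {\it rare} if its probability is at most $e^{-cN}$ for some $c=c(D)>0$. The binary entropy is $H$, and $\KL(\pi)$ is the relative entropy of $\pi$ with respect to the uniform law.

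Let $w$ be the indicator of the constraint divided by $p$. In terms of the elementary symmetric polynomials of the nine signs,
\begin{equation}
w=1-\tfrac1{21}e_4+\tfrac2{21}e_6-\tfrac13e_8. \label{w}
\end{equation}
Under the density $w$, any three signs are therefore independent and uniform. For independent signs of mean $m$,
\begin{equation}
\E w=1-m^4(6-8m^2+3m^4)\le1, \label{one}
\end{equation}
because the bracket is at least $1$. We use three counting facts.

(F1) Let $\ell$ stubs carry labels from a set of size at most four, with empirical law $\pi$. If they are matched uniformly to $\ell$ slots, the law of the slot labels is at most $\poly\cdot\pi^{\otimes\ell}$. This is the method of types~\cite{CT}.

(F2) Consider variables with $\ell$ stubs in all. If their degrees are at most $6$ and they receive independent uniform labels, the stubs have empirical law $\pi$ with probability at most $e^{-\ell\KL(\pi)/6}$. If their degrees are at least $5$, at most $e^{\ell H(\delta)/5}$ subsets of them hold exactly $\delta\ell$ stubs. For both bounds, choose uniformly among the labellings being counted, and use subadditivity and concavity of entropy.

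(F3) Consider constraints with at most two prescribed signs each. Match their $\ell$ other slots uniformly to variables with independent uniform signs, including at least $M/2$ variables of each light degree. Then $\E\prod w\ge1/\poly$.

To prove (F3), note that $2^{-\ell}\prod w$ is a probability law on the $\ell$ signs, by (\ref{w}). Under this law the constraints are independent and each sign has mean zero. So the number $k$ of plus signs is within $C\sqrt N$ of $\ell/2$ with probability at least $1/2$. Let $B$ be the number of plus stubs. A given pattern with $k$ plus signs occurs with probability $\Pr(B=k)/\binom\ell k\ge2^{-\ell}\Pr(B=k)$. In the stated range $\Pr(B=k)\ge1/\poly$, by Stirling's formula and the coprimality of $5$ and $6$.

Write $w_G(x)$ for the product of $w$ over all constraints, and $\zeta$ for its mean over uniform $x$ and $G$. Then
\begin{equation}
P(x,G)=2^{-N}U(G)\,w_G(x)/\zeta,\qquad 1/\poly\le\zeta\le\poly,\qquad P(x)\le\poly\cdot2^{-N}. \label{P}
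\end{equation}
The lower bound is (F3), and the upper bounds then follow from (F1) and (\ref{one}). Call $x$ {\it balanced} if its mean in each degree class lies in $[-\phi,\phi]$. By (\ref{P}), it is rare under $P$ for $x$ to be unbalanced.

For the second moment, let $\pi$ be the law of a pair of signs $(X,X')$. Let $\Xi(\pi)$ be the mean of $w(X_1,\dots,X_9)\,w(X'_1,\dots,X'_9)$ over nine independent pairs.

\stmt{Lemma 1}{There is an absolute $\delta_0>0$ such that $\log\Xi(\pi)\le1.495\,\KL(\pi)$ whenever $|\E X|\le\delta_0$ and $|\E XX'|\le0.9+\delta_0$.}

\pf First let $\E X=0$. Put $\mu=\E X'$ and $q=\E XX'$, so that $\E[X'|X]=\mu+qX$ and $|\mu|+|q|\le1$. From (\ref{w}),
\[
\Xi=\xi-\mu^4(6-8\mu^2+3\mu^4)-\tfrac{40}7\mu^2q^4-8\mu^2q^6+10\mu^4q^4,\qquad \xi=1+\tfrac27q^4+\tfrac{16}{21}q^6+q^8 .
\]
If $\mu^2\le4/7$, the last term of $\Xi$ is at most $\frac{40}7\mu^2q^4$. Otherwise $|q|<1/4$, and it is at most $\mu^4$. Hence $\Xi\le\xi$. For $v=q^2\le0.81$ we have
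\[
\tfrac27+\tfrac{16}{21}v+v^2\le1.08+0.58v^2+0.2v^4+0.05v^6,\qquad
1.08v\le1.49\left(\tfrac12+\tfrac v{12}+\tfrac{v^2}{30}\right).
\]
In each inequality the left side minus the right side is increasing, and at $v=0.81$ they read $1.558\ldots\le1.560\ldots$ and $0.874\ldots\le0.878\ldots$. The first gives $\xi\le e^{1.08v^2}$. The second then gives
\[
\log\xi\le1.49\sum_{j\ge1}\frac{q^{2j}}{2j(2j-1)}\le1.49\,\KL(\pi),
\]
since the series is the relative entropy of the sign $XX'$.

Near the uniform law, $\Xi=1+O(\KL^2)$ by (\ref{w}). So $\max(0,\log\Xi)/\KL$ extends continuously to all $\pi$. It is at most $1.49$ on the compact set just treated, hence at most $1.495$ on a neighborhood of that set. \done

\paragraph{Frames --} Only constraints containing several hubs can say much about the hubs. We isolate them in two stages. The outcome of each stage does not depend on the order of its steps.

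In the first stage, a slot is {\it heavy} if it holds a hub or an exposed light variable. Initially all constraints are open and no variable is exposed. As long as an open constraint has three or more heavy slots, we {\it close} it and {\it expose} its light variables. A closed constraint is {\it complex} if it has five or more hub slots, or if one of its light variables occupies a second slot of a closed constraint. Every other closed constraint has three or four hub slots. Those with four are called {\it checks}.

In the second stage we {\it reveal} the hubs of all complex constraints. As long as some unspent check has two or more slots holding revealed hubs, we declare it {\it spent} and reveal all its hubs. The remaining checks are {\it active}, and the remaining hubs are {\it hidden}.

The {\it frame} of $G$ consists of the set of hub slots and the positions of all stubs of exposed or revealed variables. To complete a frame, one matches the stubs of hidden hubs to the vacant hub slots, and those of unexposed light variables to the other vacant slots. Every completion has the same frame. Under $U$, given the frame, the two matchings are therefore uniform and independent.

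Let $t=\lceil\phi^{9/2}M\rceil$. By (\ref{adm}), $t\le\eta n$. A frame is {\it good} if the following hold.
\begin{itemize}
\item It has fewer than $t$ complex constraints and fewer than $t$ spent checks.
\item It has at most $30000n$ checks.
\item At most $n$ active checks contain a revealed hub, and at least $12000n$ contain none.
\end{itemize}
A good frame has at most $C\phi M$ heavy slots and at most $13t$ revealed hubs.

Write an assignment as $x=(\sigma,y)$, with $\sigma$ on the hubs and $y$ on the light variables. With $y$ uniform, define
\[
Y(\sigma,G)=\E_y\,w_G(\sigma,y),\qquad \Psi(\sigma,G)=\E_y\prod_{a\ \rm closed}w_a(\sigma,y).
\]
The number of solutions extending $\sigma$ is $e^S2^{-n}Y$. In $\Psi$, the light variables of each non-complex constraint can be averaged separately. By (\ref{w}) this gives $1$ if it has three hub slots. For a check $a$ it gives $1-\chi_a(\sigma)/21$, where $\chi_a$ is the product of its four hub signs. Hence
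\begin{equation}
\Psi=\psi\prod_{a\ \rm active}\big(1-\chi_a(\sigma)/21\big), \label{Psi}
\end{equation}
where $\psi$ depends only on the frame and the values of the revealed hubs. For a good frame, $\psi\le C^t$.

\stmt{Lemma 2}{Under both $U$ and $P$, it is rare for the frame not to be good. Under $P$, it is also rare for the planted hub values to have $\Psi<e^{13n}$.}

\pf {\it Complex constraints.} Under $P$, condition on a balanced $x$ and on the slot signs, so that $G$ is a uniform sign-preserving bijection. Examine at most $M$ slots one at a time. In either ensemble, the next slot holds a hub with probability at most $3\phi$, and a prescribed light variable with probability at most $2/M$.

Stop the first stage if the number $k$ of currently complex constraints reaches $t$. Then $t\le k\le t+46$. List their slots in the order of closing, and call a slot a {\it repeat} if its light variable occurs earlier in the list. Each of these constraints has at least three slots that are hub slots or repeats. Join two constraints if they share a light variable. A component with $v$ constraints, $h$ hub slots and $r$ repeats has $h+r\ge3v$ and $r\ge v-1$. If $v=1$, it also has $h\ge5$ or $r\ge1$. In all cases
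\[
h+\tfrac92(r-v)\ge v/4 .
\]
Now let $h$ and $r$ be the totals over all components. Choose the constraints, the kind of each slot, and the first occurrence of each repeated variable. The probability of such a configuration is at most
\[
\binom Mk3^{9k}(9k)^r(3\phi)^h(2/M)^r\le C^k\phi^{\,h+\frac92(r-k)}\le(C\phi^{1/4})^k .
\]
Summing over $k,h,r$ shows that having $t$ complex constraints is rare.

{\it Number of checks.} Compare $P$ with the product law in which each constraint has signs of density $w$, and each slot is independently a hub slot with probability $\phi$. Suppose that the three class means of $x$ lie in $[-\gamma,\gamma]$. For any fixed $\gamma>0$ this fails only rarely. By (F1) and (\ref{P}), on this event the law of the slot signs and types is at most $\poly\cdot(1+\gamma)^{9M}$ times the product law. Taking $\gamma$ small, we see that events rare under the product law are rare under $P$. For the slot types under $U$, the same follows directly from (F1).

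Under the product law, the mean number of constraints with exactly four hub slots is $126\phi^4(1-\phi)^5M=14D\phi^3(1-\phi)^5n$. For each of them $\chi_a$ has mean $-1/21$, so $\log(1-\chi_a/21)$ has mean at least $1/882$. By Hoeffding's inequality, outside a rare event their number lies in $[13500n,29000n]$ and, under $P$, the logarithms add up to at least $14n$. All but at most $t$ of these constraints are checks. The complex constraints contribute a factor at least $2^{-9t}$ to $\Psi$, since the planted assignment satisfies them. Thus $\Psi\ge e^{13n}$.

{\it Revealed hubs.} Return to the conditioning of the first step, and condition also on the positions of all light stubs. As long as at most $Cn$ hub slots have been examined, the next one holds a prescribed hub with probability at most $3/n$. Suppose that $t$ checks become spent. Each of the first $t$ has two slots repeating hubs that first occur among at most $13t$ slots, namely those of the complex constraints and of these checks. This has probability at most
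\[
\binom{30000n}{t}6^t(39t/n)^{2t}\le(Ct/n)^t .
\]
Suppose instead that fewer are spent, but that $n$ active checks contain a revealed hub. A union bound over these two sets of checks gives probability at most $4^{30000n}(156t/n)^n$. Both events are rare, because $t\le\eta n$. Finally, $13500n-2t-n\ge12000n$. \done

\paragraph{Moments --} We now show that the open constraints change the weight of the planted hub values by little. The {\it overlap} of two assignments is the mean of $x_ix_i'$ over all stubs. Call them {\it far} if its absolute value is at most $0.9$.

\stmt{Lemma 3}{Fix a good frame, the positions of all hub stubs, and any $\sigma$. Match the unexposed light stubs uniformly. Then
\[
\Psi/\poly\le\E Y\le\poly\cdot\Psi,\qquad
\E\big[w_G(x)w_G(x')\,\mathbf 1\{x\text{ balanced},\ x,x'\text{ far}\}\big]\le\poly\cdot\Psi^2,
\]
where $x=(\sigma,y)$ and $x'=(\sigma,y')$, with $y,y'$ independent and uniform.}

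\pf Condition on the values of the exposed variables. This fixes the factors of the closed constraints, whose average is $\Psi$, or $\Psi^2$ for two assignments. It suffices to bound the mean of the open factors, uniformly in these values. An open constraint has at most two heavy slots, so (F3) gives the lower bound.

For two assignments, let $\pi$ be the empirical law of $(y_i,y'_i)$ on the unexposed stubs. There are at least $9M(1-C\phi)$ of them. On the event in the indicator, $\pi$ satisfies the hypotheses of Lemma~1. By (F1) we may give the vacant slots independent labels of law $\pi$, at the cost of a factor $\poly$. A constraint without heavy slots then contributes at most $e^{1.495\KL(\pi)}$.

Each of the at most $C\phi M$ other open constraints contributes a polynomial in $\pi$. At the uniform law this polynomial equals $1$ and has zero gradient along the simplex, because fixing three signs does not change the mean of $w$. By Pinsker's inequality it is at most $e^{C\KL(\pi)}$. Using (F2) for the probability of $\pi$, the total is at most
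\[
\poly\sum_\pi\exp\big[(1.495+C\phi-1.5)\,M\,\KL(\pi)\big]\le\poly .
\]
The upper bound for one assignment is proved in the same way, with (\ref{one}) in place of Lemma~1. \done

\stmt{Lemma 4}{For the planted hub values and every $T\ge1$, $P(Y>T\Psi)\le\poly/T+e^{-cN}$.}

\pf Split $Y=Y_{\rm far}+Y_{\rm near}$, according to whether the assignment being counted is far from the planted one. By (\ref{P}) and Lemma~3,
\[
\E_P\big[\mathbf 1\{\text{good, balanced}\}\,Y_{\rm far}/\Psi\big]\le\frac{\poly}{\zeta}\,\E\big[\mathbf 1\{\text{good}\}\,\Psi\big]\le\frac{\poly}{\zeta}\,\E Y=\poly,
\]
where the last two means are over uniform $\sigma$ and $G$.

By Lemma~2, $e^S2^{-n}\Psi\ge1$ outside a rare event. In that case $Y_{\rm near}/\Psi$ is at most the number of solutions that are not far from $x$. By the global sign symmetry, this is twice the number with overlap above $0.9$. We show that the latter has mean at most $\poly$, given a balanced $x$ and the slot signs. Markov's inequality then finishes the proof.

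Let $\ell_\pm\ge9M(1-\phi)/2$ be the numbers of stubs of each sign. Consider the solutions that flip fractions $\delta_\pm$ of them. Then $\delta=(\delta_++\delta_-)/2\le0.051$. Put $z_\pm=(\delta_\pm/(1-\delta_\pm))^{4/5}$ and $z=\max z_\pm$, so that
\[
z_+z_-\le(1.06\delta)^{8/5},\qquad z\le(2.23\delta)^{4/5}\le0.176 .
\]
Give weight $z_\pm$ to each flipped slot of sign $\pm$. The flips that keep a constraint satisfied have total weight at most
\[
1+18z_+z_-+20z^3+45z^4+45z^5+20z^6+18z^7+z^9\le1+18(1.06\delta)^{8/5}+30(2.23\delta)^{12/5}\le1+7\delta .
\]
There is no linear term because the constraint is locked. By convexity, the last inequality need only be checked at $\delta=0.051$, where it reads $1.33\ldots\le1.357$.

So at most $e^{7\delta M}\prod_\pm z_\pm^{-\ell_\pm\delta_\pm}$ sets of slots of the given sizes are valid flips. A fixed set of variables occupies a uniform set of slots of each sign. By (F2), the mean number of these solutions is at most
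\[
\poly\cdot e^{7\delta M}\prod_\pm e^{-\frac45\ell_\pm H(\delta_\pm)}z_\pm^{-\ell_\pm\delta_\pm}
=\poly\cdot e^{7\delta M}\prod_\pm(1-\delta_\pm)^{\frac45\ell_\pm}
\le\poly\cdot e^{[7-7.2(1-\phi)]\delta M}\le\poly .
\]
There are only polynomially many pairs $\delta_\pm$. \done

\paragraph{Phase diagram --} The next lemma says that hub values which are not favored by the checks cannot be extended to a solution.

\stmt{Lemma 5}{Fix a good frame and hub values $\sigma'$. Fill the active checks one at a time by a random rule. Suppose that for each check with four vacant slots, the mean of $\chi_a(\sigma')$ given the past is at least $-0.0034$. Match the remaining hub stubs and light stubs uniformly. Then $\sigma'$ extends to a solution with probability at most $e^{-2n}$.}

\pf Given the positions of the hub stubs, Lemma~3 bounds the probability by
\[
\min(1,\poly\cdot e^S2^{-n}\Psi)\le\poly\cdot(e^S2^{-n}\Psi)^{1/2}.
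\]
For $\chi=\pm1$ we have $\sqrt{1-\chi/21}=\alpha-\beta\chi$, where $\alpha<0.999717$ and $0<\beta<0.024$. A check with four vacant slots therefore contributes to $\Psi^{1/2}$ a factor of conditional mean at most $1-0.0002$. Any other active check contributes at most $1.024$. By (\ref{Psi}), the probability is at most
\[
\poly\cdot(e/2)^{n/2}\,C^t\,(1.024)^n\,e^{-2.4n}\le e^{-2n}. 
\]
\done

\noindent{\it Proof of Theorem 1.} The mean number of solutions under $U$ is $e^S\zeta$, so (\ref{P}) gives the first claim of (b). Given a good frame, a check with four vacant slots receives a uniform tuple of unmatched hub stubs. The mean of $\chi_a(\sigma')$ is then a fourth power, up to an error $O(1/n)$. Thus Lemma~5 applies to all $2^n$ choices of $\sigma'$. A union bound and Lemma~2 prove (b).

For (a), equation (\ref{P}) and Lemma~3 give
\[
P(\text{good},\ Y<e^{-n}\Psi)\le e^{-n}\zeta^{-1}\E[\mathbf 1\{\text{good}\}\Psi]\le\poly\cdot e^{-n}.
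\]
By Lemma~2, outside a rare event there are at least $e^S2^{-n}e^{12n}\ge e^{10n}$ solutions.

Isolation follows from the usual distance argument for sparse codes~\cite{Gal}. Condition on a balanced $x$ and the slot signs. Suppose that two solutions differ on a set of $k\le cN$ variables with $\ell$ stubs, so $5k\le\ell\le Dk$. No constraint contains exactly one of these stubs, so they lie in at most $\ell/2$ constraints. For a given set this has probability at most $(C\ell/M)^{\ell/2}\le(CDk/M)^{5k/2}$. Multiplying by $\binom Nk$ and summing over $1\le k\le cN$ gives $o(1)$, if $c$ is small. \done

Part (b) limits the extension to general degree distributions suggested in~\cite{ZM2}. Taking $S$ close to $n$ gives a symmetric LOP of bounded degree that is unsatisfiable although its annealed entropy is positive. For parity checks, irregular degrees were already known to invalidate the naive count of solutions~\cite{rank}.

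\paragraph{Algorithms --} We now prove Theorem~2. Identify the hubs with the coordinates of $s$. Keep half of the equations as they are. In the other half, pair off equations with the same third index and multiply the two in each pair. This is the resolution step used, for example, in~\cite{BH}. It gives at least $2\cdot10^5n$ independent equations in four uniform indices, whose noise signs have mean $1/9$. Add independent noise so that in both lists the noise signs have mean $1/21$. The reduction then proceeds as follows.
\begin{enumerate}
\item Draw a pair from $P$. Keep only its frame and the values of its revealed hubs, and call these data $F$. Give up if the frame is not good.
\item Treat the active checks in a fixed order. Suppose that the current one has $k\in\{3,4\}$ vacant slots. Let $\rho$ be the value of its revealed hub, with $\rho=1$ if there is none. Read fresh equations in $k$ indices, and choose a uniform stub of each hub named. Accept the first equation for which these stubs are distinct and unmatched and $b=-\rho$. Put the stubs in the vacant slots.
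\item Match the remaining hub stubs, and the unexposed light stubs, uniformly to the vacant slots of their type.
\item Run the algorithm on the resulting instance $G$, and output the hub values of its answer.
\end{enumerate}
Throughout step~2, all but a fraction $\eta$ of the hub stubs are unmatched. Each equation is thus accepted with probability at least $0.4$, and running out of equations is rare. We analyze the reduction with an unlimited supply.

Let $\sigma$ agree with $F$ on the revealed hubs and with $s$ on the hidden ones. Let $Q$ be the law of $(\sigma,G)$, restricted to runs that do not give up. We show that every solution of $G$ is correlated with $s$, and then that the algorithm finds a solution often enough.

{\it Every solution is correlated with the secret.} Just before the $j$-th check $a$ is filled, let $m_j$ be the mean of $\sigma$ over the unmatched hub stubs. Relative to a uniform tuple of distinct unmatched stubs, the accepted tuple has density
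\begin{equation}
\frac{1-\chi_a(\sigma)/21}{\nu_j},\qquad \nu_j=1-\frac{\rho\,m_j^k}{21}+O(1/n),\qquad \nu_j\ge\frac{20}{21}. \label{nu}
\end{equation}
Fix $F$, $s$, and hub values $\sigma'$ with $|\langle\sigma',s\rangle|<n/2$. Let $m'_j$ and $q_j$ be the means of $\sigma'$ and $\sigma\sigma'$ over the unmatched hub stubs. Then $|q_j|\le0.51$. When $k=4$, the conditional mean of $\chi_a(\sigma')$ is
\[
\frac{m_j'^{\,4}-q_j^4/21}{\nu_j}+O(1/n)\ge-\frac{0.51^4}{20}-O(1/n)\ge-0.0034 .
\]
By Lemma~5 and a union bound, it is rare for any such $\sigma'$ to extend to a solution.

{\it The normalizations are harmless.} Let $J=\prod_j\nu_j$, which is a function of $(\sigma,G)$, and let $m_*=\max_j|m_j|$. By (\ref{nu}), $|\log J|\le C+Cn\,m_*^3$.

Condition on $F$. The sum of $\sigma$ over the unmatched hub stubs starts at $D\Sigma$, where $\Sigma$ is a sum of at most $n$ independent uniform signs. By (\ref{nu}), its $j$-th increment has conditional mean $O(|m_j|+1/n)$. Subtracting these means leaves a martingale $W_j$ with at most $30000n$ bounded increments. Hence
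\[
\tfrac12nD\,m_*\le D|\Sigma|+\max_j|W_j|+Cn\,m_*+C .
\]
For large $D$ the term $Cn\,m_*$ can be absorbed into the left side. The Hoeffding--Azuma inequality then gives $Q(m_*\ge u\mid F)\le Ce^{-nu^2/C}$. In particular, $|\log J|\le C$ with probability at least $1/2$. If $\sigma$ is balanced, then also $m_*\le\eta$, so $J^2\le Ce^{\eta nm_*^2}$. Integrating the tail bound, we obtain
\begin{equation}
\E_Q[J\mid F]\ge1/C,\qquad \E_Q\big[J^2\,\mathbf 1\{\sigma\text{ balanced}\}\big]\le C. \label{J}
\end{equation}

{\it Comparison with the planted ensemble.} This step is a conditional form of the second moment transfer between planted and random ensembles~\cite{ACO,ZK}. Let $U'$ be the uniform law of $(\sigma,G)$, so that $P(\sigma,G)=U'(\sigma,G)\,Y/\zeta$. Consider a pair of positive planted probability with a good frame. By (\ref{Psi}) and (\ref{nu}),
\[
Q(\sigma,G)=P(F)\,U'(\sigma,G\mid F)\,\frac{\Psi}{\psi J}.
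\]
This identity holds for every completion of $F$. Multiplying by $J$ and summing gives $\E_{U'}[\Psi\mid F]=\psi\,\E_Q[J\mid F]\ge\psi/C$. By Lemma~3,
\[
P(F)=\frac{U'(F)}{\zeta}\,\E_{U'}[Y\mid F]\ge\frac{U'(F)\,\psi}{\zeta\cdot\poly}.
\]
Combining the two displays,
\begin{equation}
P(\sigma,G)\le\poly\cdot J\,\frac{Y}{\Psi}\,Q(\sigma,G). \label{dom}
\end{equation}

Let $g(G)$ be the probability that the algorithm solves $G$, so $\E_Pg=\epsilon$. Apply Lemma~4 with $T=\poly/\epsilon$. If the constant $c$ of the theorem is small enough, then with planted probability at least $1-\epsilon/2$ the frame is good, $\sigma$ is balanced and $Y\le T\Psi$. By (\ref{dom}), the Cauchy--Schwarz inequality and (\ref{J}),
\[
\frac\epsilon2\le\poly\cdot T\;\E_Q\big[gJ\,\mathbf 1\{\sigma\text{ balanced}\}\big]\le\frac{\poly}{\epsilon}\,(\E_Qg)^{1/2}.
\]
So the algorithm solves the instance built by the reduction with probability at least $\epsilon^4/\poly$. It remains to discard two rare events: running out of equations, and the existence of a solution whose hub values have correlation below $n/2$ in absolute value. For small $c$ their probability is negligible compared with $\epsilon^4/\poly$. This proves Theorem~2. \done

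\paragraph{Conclusions --} For the admissible degree distributions, planted 3-or-6-in-9 SAT has exponentially many isolated solutions, and finding any of them is hard if noisy 3-XOR is hard. The reduction never learns which equations are wrong and never constructs a solution. It leaves the light variables to absorb the errors, with just enough entropy to do so when the hubs follow the secret.

The result has three limitations. The constant $D_0$ is very large and we have not computed it, so this is not a practical construction. The mean degree lies in a narrow window around the zero of the annealed entropy. Finally, the proof needs the hubs. It does not decide the hardness of the regular and truncated Poisson ensembles of~\cite{ZM}, nor that of satisfiable instances drawn without planting.

\end{document}
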